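# How Far Can Return Conditioning Be Improved? The Limit Is an Expectile

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) imitates the data conditionally on a target return. Liu et al. (2025) reset the target at every stage to the largest feasible return-to-go. Their finite-sample guarantees require this target to have probability at least $\tilde c$ at every state, and $\tilde c$ can be exponentially small in the horizon. We ask what any choice of targets can guarantee at a prescribed coverage level $\tilde c=1/K$. For every finitely supported return distribution, the best guarantee in deterministic environments lies between its expectiles with odds $K$ and $K^K/(K-1)^{K-1}<eK$. Both levels are optimal for every $K>1$. The same limit binds every agent that decides from $K$ Monte Carlo returns per stage. We also characterize the rules for resetting the target that never lose to classical RCSL. Among covered rules of this kind, expectile reweighting requests the largest return, and it can gain exponentially by stitching.

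## 1 Introduction

RCSL methods, such as Decision Transformer [1] and RvS [2], fit the distribution of the action given the state and the return-to-go (RTG). At test time they query this model at a high target return. The fit is reliable where the data are plentiful, so analyses of RCSL assume that the targets are sufficiently likely under the behavior policy [3].

Liu et al. [4] propose reinforced RCSL (R²CSL), which chooses a new target at every stage: the largest feasible RTG $f^\star(s,h)$. They show that it never loses to classical RCSL. Their sample complexity bounds assume *return coverage*,

$$P_\beta\big(g_h=f^\star(s,h)\mid s_h=s\big)\ge \tilde c\quad\text{for all feasible }(s,h).$$

They also show that quantile regression recovers $f^\star$ at levels $\alpha>1-\tilde c/2$, while expectile regression may output an infeasible return.

The largest return may require $H$ correct actions in a row, which makes $\tilde c$ exponentially small. The natural way to strengthen the theory is to fix an affordable coverage level and choose better targets. When $H=1$, coverage $\tilde c$ buys the $(1-\tilde c)$-quantile of the return. For longer horizons, this leads to the following question.

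> **What is the largest return that conditioning can guarantee at a given level of return coverage?**

We obtain four results.

- We prove a **sharp limit for every return distribution**. At coverage $1/K$, the best guarantee is an expectile with odds between $K$ and $K^K/(K-1)^{K-1}$. The impossibility result allows randomized, history-dependent targets and full knowledge of the environment. For each distribution, we find the exact value for all sufficiently large $K$.

- We extend the limit to an **information-theoretic lower bound** for all agents that draw $K$ action–return pairs per stage, however they use them.

- We **characterize the rules that improve on classical RCSL**. Among single targets that are at least the mean, only $f^\star$ qualifies. Among covered randomized rules, expectile reweighting is optimal. Under natural regularity conditions it is the only possibility.

- We show that **expectile reweighting stitches**. At a fixed coverage level, it can earn $\Omega(H)$ when the best of $N$ behavior trajectories earns $O(\log N)$.

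## 2 Related Work

**Choosing targets in RCSL.** Multi-Game Decision Transformers [5] sample each target from an exponentially tilted return model. Elastic Decision Transformer [6] and Reinformer [7] use expectile regression to approximate the largest RTG. In our results, an expectile at a fixed level is itself the quantity that can be guaranteed.

**Theory of RCSL.** Brandfonbrener et al. [3] introduced the analysis by return coverage that [4] extends. Zhou et al. [8] construct a dataset on which algorithms that see only state–action–RTG triples have constant suboptimality. Russo [9] identifies conditioning on success with a trust-region step and shows that thresholding returns can hurt. These are the closest results we know. They do not determine the best guarantee for a given return distribution and coverage level.

**Expectiles.** Expectiles are due to Newey and Powell [10]. Their variational formula (Lemma B.1) is known [11], and their weak time-consistency properties are studied in [12]. Implicit Q-learning [13] uses them inside Bellman backups. Hansen-Estruch et al. [14] show that its implicit policy reweights actions by the expectile regression weights. Our rule applies those same weights to Monte Carlo returns. Section 5 uses the standard fact that selecting one of $K$ samples inflates probabilities by at most $K$; see, for example, [15].

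## 3 Problem Formulation

**Instances.** An *instance* consists of a finite episodic MDP and a Markov behavior policy $\beta$. The MDP has horizon $H$, initial distribution $\rho$, deterministic transitions, and deterministic rewards in $[0,1]$. Actions, transitions and rewards may depend on the stage. We write $J$ for expected return, $g_h=\sum_{t\ge h}r_t$ for the RTG, and $d_h^\pi$ for the state distribution of $\pi$ at stage $h$.

Let $\mu_{s,h}$ be the law of $g_h$ given $s_h=s$ under $\beta$. An instance *has return law* $\mu$ if it has a single initial state $s$ and $\mu_{s,1}=\mu$. All laws have finite support, and $\mu[\varphi]=\sum_g\mu(g)\varphi(g)$.

At a fixed pair $(s,h)$, let $\nu_a$ be the law of $g_h$ given also $a_h=a$. If $a$ leads to $s'$, then $\nu_a$ is $\mu_{s',h+1}$ shifted by $r_h(s,a)$. Moreover $\mu_{s,h}=\sum_a\beta(a)\nu_a$.

**Conditioning strategies.** A *strategy* chooses a target $z_h$ at each stage and plays $a_h\sim P_\beta(\cdot\mid s_h,h,g_h=z_h)$. It may know the instance and use memory and randomness. Let $\zeta_h$ be the conditional law of $z_h$ given $(s_1,a_1,\dots,s_h)$. The strategy is **$K$-covered** if, at every stage,

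$$\zeta_h(g)\le K\mu_{s_h,h}(g)\quad\text{for all }g.$$

We assume $K>1$ throughout. For a single target, this is return coverage with $\tilde c=1/K$. In general it is equivalent to $\zeta_h[\ell]\le K\mu_{s_h,h}[\ell]$ for all $\ell\ge0$, which is the change of measure used in [3, 4].

Write $w=\zeta_h/\mu_{s_h,h}$. By Bayes' rule, the strategy plays $a$ with probability

$$\pi(a)=\beta(a)\,\nu_a[w].\tag{1}$$

In particular, a $K$-covered strategy has $\pi(a)\le K\beta(a)$. The best guarantee at coverage $1/K$ is

$$\mathsf V_K(\mu)=\inf_{\text{instances with return law }\mu}\ \ \sup_{K\text{-covered strategies}}J.$$

**Expectiles.** For $L\ge1$, the *expectile with odds $L$* is the unique solution $t=\xi_L(\mu)$ of

$$L\,\mu[(g-t)_+]=\mu[(t-g)_+].\tag{2}$$

It is the population solution of expectile regression at level $\alpha=L/(L+1)$. We also write

$$\omega_t(g)=1+(K-1)\mathbf 1\{g>t\}.$$

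## 4 The Limit of Covered Conditioning

**Why is the quantile out of reach?** Let $K=100$ and $H=2$. With probability $1/101$, the behavior policy takes a safe action that pays 1. Otherwise it moves to a state where it earns 1 with probability $1/200$ and earns 0 otherwise.

The return 1 has probability $1.5/101>1/K$, so it is a covered first target. However, conditioning on it selects the risky action with probability $1/3$, and conditioning on 0 always does. In the risky state, a covered strategy succeeds with probability at most $1/2$. Thus no covered strategy earns more than $5/6$, although the $0.99$-quantile is 1.

Each low return can be used in this way to make a high target unreliable. Balancing the low returns available against the high returns to be spoiled gives equation (2). Define

$$K^\star=\frac{K^K}{(K-1)^{K-1}}<eK.$$

**Theorem 4.1.** *For every law $\mu$ on $[0,1]$,*

$$\xi_K(\mu)\ \le\ \mathsf V_K(\mu)\ \le\ \xi_{K^\star}(\mu).$$

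*For every $K>1$, the level $K$ cannot be increased and the level $K^\star$ cannot be decreased.*

*Moreover, for every $H\ge2$ there is an instance with horizon $H$ and return law $\mu$ in which every $K$-covered strategy satisfies*

$$J\le\xi_L(\mu),\qquad L=(1-1/H)^{-H}K\le4K.$$

*This holds even if the first target may be any feasible return.*

Theorem 4.1 determines the coverage needed for a given return up to a factor $e$. For $t$ strictly between the mean and the maximum of $\mu$, let

$$R(t)=\frac{\mu[(t-g)_+]}{\mu[(g-t)_+]}.\tag{3}$$

Then $K=R(t)$ suffices to guarantee $t$, and no $K\le R(t)/e$ does.

The next result gives the exact value when the largest return is well covered at the initial state.

**Theorem 4.2.** *Let $\mu$ be a nondegenerate law on $[0,1]$ with mean $\bar g$ and largest atom $g^\star$. Let $p=\mu(g^\star)$, and let $\gamma$ be the gap between its two largest atoms. If $(K-1)p\gamma\ge g^\star-\bar g$, then*

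$$\mathsf V_K(\mu)=g^\star-\frac{g^\star-\bar g}{K^\star p}.$$

For example, suppose returns are binary and a fraction $1/K$ of the trajectories succeed. With $H=1$, a covered strategy always succeeds. Over all horizons, the best guarantee is exactly $1-(1-1/K)^K$, which tends to $1-1/e$.

These theorems concern coverage at every visited state, as assumed in [4]. With an exact model, classical RCSL can beat the bound, but only by using uncovered targets at later stages.

## 5 A Lower Bound for All Monte Carlo Agents

The limit also applies to methods that do not condition on returns. Consider an agent that may draw independent pairs $(a,g)\sim P_\beta(\cdot,\cdot\mid s_h,h)$ at its current state. It stops drawing adaptively and then plays any action. It observes states and rewards and remembers everything. It may know $\mu$, but it is not given the instance.

The agent has *budget $K$* if, in every instance and given any past, it draws at most $K$ pairs in expectation at each stage.

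**Theorem 5.1.** *Let $\mu$ be a law on $[0,1]$.*

1. *Some agent with budget $K$, knowing only the number $\xi_K(\mu)$, has $J=\xi_K(\mu)$ in every instance with return law $\mu$.*
2. *For every agent with budget $K$ and every $\varepsilon>0$, there is an instance with return law $\mu$ in which*
$$J\le\mathsf V_K(\mu)+\varepsilon\le\xi_{K^\star}(\mu)+\varepsilon.$$

Hence the ratio (3) also gives, up to a factor $e$, the number of Monte Carlo returns per stage needed to guarantee $t$. Part 2 includes agents that follow the best sampled return, fit a quantile, or estimate action values by averaging.

## 6 Which Rules Improve on Classical RCSL?

R²CSL computes its target from the RTG law at the current state. We now consider all such procedures.

A *rule* assigns to each law $\mu$ on $\mathbb R$ a target law $\Phi(\mu)\ll\mu$, and commutes with translations. It draws the target from $\Phi(\mu_{s_h,h})$ afresh at each stage. Let $w_\mu=\Phi(\mu)/\mu$ be its density, and let $T(\mu)=\mu[w_\mu g]$ be its mean target.

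A rule is $K$-covered if $w_\mu\le K$ for all $\mu$. Up to translation, every law is the return law of some instance. For rules, therefore, covering the first target in all instances already forces coverage at every state.

Classical RCSL draws one target and subtracts the rewards from it. In a deterministic environment it earns exactly that target [3]. Accordingly, we call a rule **improving** if every instance satisfies

$$J\ge\mathbb E_{s\sim\rho}\,T(\mu_{s,1}).$$

The comparison theorem of [4, Section 4] shows that the maximum is improving.

The **expectile rule** with odds $K$ has $w_\mu\propto\omega_{\xi_K(\mu)}$. It is $K$-covered, and its mean target is $\xi_K(\mu)$.

**Theorem 6.1.** *A rule is improving if and only if*

$$\nu[w_\mu g]\le\nu[w_\mu]\,T(\nu)\qquad\text{whenever }\nu\ll\mu.\tag{4}$$

*The expectile rule is improving. Every improving rule has the following properties.*

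1. *If $\Phi(\mu)$ is always a point mass, then it depends only on the support of $\mu$. If in addition $T(\mu)$ is always at least the mean of $\mu$, the rule is the maximum.*
2. *If the rule is $K$-covered, then $T(\mu)\le\xi_K(\mu)$ for all $\mu$.*
3. *Suppose the rule is $K$-covered, commutes with positive scalings, and has nondecreasing densities $w_\mu$. Suppose also that $T((1-\varepsilon)\mu+\varepsilon\nu)\to T(\mu)$ as $\varepsilon\downarrow0$, for all $\mu,\nu$. Then it is the expectile rule with some odds $L\in[1,K]$, apart from the weight given to an atom at $\xi_L(\mu)$.*

Condition (4) says that weights chosen for one law never give another law a higher mean than its own weights do. Exponential tilting satisfies it with equality, but a nontrivial exponential tilt is not covered for any $K$.

By part 1, the comparison theorem of [4] extends to no quantile level $\alpha\in(0,1)$. Parts 2 and 3 identify its replacement at bounded coverage. This is compatible with the negative result on expectiles in [4, Section 6]. There the expectile is used as the target. Here it is a threshold, and all targets are feasible.

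## 7 Implementation and Stitching Ability

The expectile rule can be learned by two supervised fits.

> **Algorithm 1: Expectile-reweighted RCSL**
>
> 1. Fit $\hat f(s,h)$ to the RTGs by expectile regression at level $K/(K+1)$.
> 2. Fit $\hat\pi(a\mid s,h)$ by maximum likelihood, giving each sample the weight $\omega_{\hat f(s_h,h)}(g_h)$.

For fixed $\hat f$, the population loss in step 2 is

$$\mathcal L(\pi)=-\frac1H\sum_{h=1}^H\mathbb E_\beta\big[\omega_{\hat f(s_h,h)}(g_h)\log\pi(a_h\mid s_h,h)\big].$$

Its minimizer over all policies is $\pi_{\hat f}(a\mid s,h)\propto\beta(a)\,\nu_a[\omega_{\hat f(s,h)}]$.

**Theorem 7.1.** *Suppose that for all $h$,*

$$d_h^{\pi_{\hat f}}\le c\,d_h^\beta\qquad\text{and}\qquad\mathbb E_{s\sim d_h^\beta}\big(\hat f(s,h)-\xi_K(\mu_{s,h})\big)^2\le\mathrm{Err}.$$

*If $\mathcal L(\hat\pi)-\mathcal L(\pi_{\hat f})\le\Delta$, then*

$$J(\hat\pi)\ge\mathbb E_{s\sim\rho}\,\xi_K(\mu_{s,1})-(K-1)H\sqrt{c\,\mathrm{Err}}-H\sqrt{cH\Delta/2}.$$

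This bound keeps a distribution mismatch condition, as in [4, Section 5]. It needs neither coverage of the largest return nor Lipschitz continuity of the policy in the target.

The rule can earn much more than its worst-case guarantee.

**Theorem 7.2.** *For every $K\ge800$ and every $H$, there is an instance with the following properties.*

- *Every reachable pair $(s,h)$ has $d_h^\beta(s)\ge1/(2H^2)$.*
- *The behavior return satisfies $\mathbb E_\beta\exp(g_1)\le e$.*
- *The expectile rule with odds $K$ has $J\ge H/6$.*

By Jensen's inequality, the best of $N$ behavior trajectories in this instance has expected return at most $1+\log N$. The mismatch is at most $2H^2$, while $f^\star$ has coverage at most $(3/K)^H$. The level $\alpha=0.999$, which appears in the experiments of [4], corresponds to $K=999$.

## 8 Conclusion

At return coverage $1/K$, the best guarantee of any conditioning strategy is an expectile with odds between $K$ and $K^\star<eK$. A simple reweighting rule attains the lower end, improves on classical RCSL, and stitches.

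The impossibility results do not apply to algorithms that replay stored trajectories or plan with learned transitions. The positive results require deterministic dynamics and a Markov behavior policy. We do not have a general closed form for $\mathsf V_K(\mu)$ outside the range of Theorem 4.2.

## References

[1] L. Chen et al. Decision Transformer: Reinforcement learning via sequence modeling. NeurIPS, 2021.

[2] S. Emmons, B. Eysenbach, I. Kostrikov, S. Levine. RvS: What is essential for offline RL via supervised learning? ICLR, 2022.

[3] D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS, 2022.

[4] Z. Liu, Y. Yang, R. Wang, P. Xu, D. Zhou. How to provably improve return conditioned supervised learning? arXiv:2506.08463, 2025.

[5] K.-H. Lee et al. Multi-Game Decision Transformers. NeurIPS, 2022.

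[6] Y.-H. Wu, X. Wang, M. Hamaya. Elastic Decision Transformer. NeurIPS, 2023.

[7] Z. Zhuang et al. Reinformer: Max-return sequence modeling for offline RL. ICML, 2024.

[8] Z. Zhou, C. Zhu, R. Zhou, Q. Cui, A. Gupta, S. S. Du. Free from Bellman completeness: Trajectory stitching via model-based return-conditioned supervised learning. ICLR, 2024.

[9] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

[10] W. Newey, J. Powell. Asymmetric least squares estimation and testing. Econometrica, 1987.

[11] F. Bellini, B. Klar, A. Müller, E. Rosazza Gianin. Generalized quantiles as risk measures. Insurance: Mathematics and Economics, 2014.

[12] F. Bellini, V. Bignozzi, G. Puccetti. Conditional expectiles, time consistency and mixture convexity properties. Insurance: Mathematics and Economics, 2018.

[13] I. Kostrikov, A. Nair, S. Levine. Offline reinforcement learning with implicit Q-learning. ICLR, 2022.

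[14] P. Hansen-Estruch, I. Kostrikov, M. Janner, J. G. Kuba, S. Levine. IDQL: Implicit Q-learning as an actor-critic method with diffusion policies. arXiv:2304.10573, 2023.

[15] A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.

## Appendix A. Proofs of the Theorems

An action *pays $g$* if it gives reward $g$ and leads to an absorbing state with no further reward. The two lemmas used below are proved in Appendix B.

### A.1 Proof of Theorem 4.1

**Achievability.** Let $v_h(s)=\xi_K(\mu_{s,h})$ and $v_{H+1}=0$. Fix $(s,h)$, and let $\omega$ be any function with values in $[1,K]$. For $\pi(a)=\beta(a)\nu_a[\omega]/\mu_{s,h}[\omega]$, Lemma B.1 gives

$$\mathbb E_{a\sim\pi}\big[r_h(s,a)+v_{h+1}(s')\big]=\frac{\sum_a\beta(a)\nu_a[\omega]\,\xi_K(\nu_a)}{\mu_{s,h}[\omega]}\ge\frac{\mu_{s,h}[\omega g]}{\mu_{s,h}[\omega]}.\tag{5}$$

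For $\omega=\omega_{v_h(s)}$, the right side equals $v_h(s)$. By (1), $\pi$ is then the policy of the expectile rule, which is $K$-covered. Summing over stages gives $J\ge\xi_K(\mu)$.

**Chains.** Fix $n\ge1$, $q\in(0,1/K)$ and payoffs $x<y$. A *chain* has $n$ consecutive states. At each of them, the behavior policy takes with probability $q$ an exit that pays $y$. The other action advances to the next state without reward, except at the last state, where it pays $x$. Define

$$P(q)=1-(1-q)^n,\qquad O(q)=\frac{P(q)}{1-P(q)},\qquad D(q)=(1-Kq)^n.$$

The behavior policy earns $y$ with probability $P(q)$. By (1), a $K$-covered strategy exits with conditional probability at most $Kq$ at each state. Its expected payoff in the chain is therefore at most

$$y-D(q)(y-x).\tag{6}$$

**The hard instance.** The claim is trivial for a point mass, so assume $\mu$ is nondegenerate. Fix $q_0\in(0,1/K)$ with $P(q_0)\le1/K$, and put

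$$\Lambda=\frac1{O(q_0)D(q_0)},\qquad t=\xi_\Lambda(\mu),\qquad S=\mu[(g-t)_+]>0.$$

By (2), $\mu[(t-g)_+]=\Lambda S$.

For each pair of atoms $x<t<y$, apply Lemma B.2 with $\tau=(t-x)/(y-x)$. This gives a chain whose quantities $O_{xy},D_{xy}$ satisfy

$$D_{xy}(y-x)\ge y-t,\qquad O_{xy}D_{xy}(y-x)\ge\frac{t-x}{\Lambda}.\tag{7}$$

Set

$$u_{xy}=\frac{\mu(x)(t-x)\,\mu(y)(y-t)}{\Lambda S\,D_{xy}(y-x)}.$$

At the initial state, create an action with no reward that enters this chain, and give it behavior probability $u_{xy}(1+1/O_{xy})$. It contributes mass $u_{xy}$ to the return $y$ and mass $u_{xy}/O_{xy}$ to the return $x$.

We check that these masses fit inside $\mu$. By the definition of $u_{xy}$,

$$\sum_{x<t}u_{xy}D_{xy}(y-x)=\mu(y)(y-t).\tag{8}$$

The first inequality in (7) then gives $\sum_xu_{xy}\le\mu(y)$. The second gives

$$\sum_{y>t}\frac{u_{xy}}{O_{xy}}\le\sum_{y>t}\frac{\mu(x)\mu(y)(y-t)}{S}=\mu(x).$$

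Assign the unused mass of each atom $g$ to an initial action that pays $g$. The resulting instance has horizon $n+1$ and return law $\mu$.

**No target earns more than $t$.** For each initial action $a$, let $b(a)$ be its direct payoff, or the bound (6) if it enters a chain. Any strategy that is covered from stage 2 onward satisfies

$$J\le\sum_g\zeta_1(g)\sum_aP_\beta(a\mid g_1=g)\,b(a).$$

By (7), every chain has $b(a)\le t$. A target $g\le t$ selects either a chain or the action paying $g$, so its inner sum is at most $t$. For a target $y>t$, equation (8) shows that the inner sum is

$$y-\frac1{\mu(y)}\sum_{x<t}u_{xy}D_{xy}(y-x)=t.$$

Hence $J\le\xi_\Lambda(\mu)$.

**Choice of parameters.** For a given $H\ge2$, take $n=H-1$ and $q_0=1/(KH)$. Then $P(q_0)\le nq_0<1/K$ and $O(q_0)=(1-q_0)^{-n}-1\ge nq_0$. It follows that $O(q_0)D(q_0)\ge(1-1/H)^H/K$, which proves the finite-horizon claim.

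Alternatively, take $n\ge2$ and $q_0=1-(1-1/K)^{1/n}$. Then $P(q_0)=1/K$, and

$$O(q_0)=\frac1{K-1},\qquad \lim_{n\to\infty}D(q_0)=\Big(1-\frac1K\Big)^K=\frac{K-1}{K^\star}.\tag{9}$$

Thus $\Lambda\to K^\star$, and continuity gives $\mathsf V_K(\mu)\le\xi_{K^\star}(\mu)$.

**Optimality of the levels.** Let $\mu$ be Bernoulli with parameter $p$, so that $\xi_L(\mu)=Lp/(Lp+1-p)$.

The one-stage instance gives $\mathsf V_K(\mu)\le Kp$. If $\xi_L\le\mathsf V_K$ for all laws, letting $p\to0$ yields $L\le K$.

For $1/K\le p<1$, Theorem 4.2 gives $1-\mathsf V_K(\mu)=(1-p)/(K^\star p)$. If $\mathsf V_K\le\xi_L$ for all laws, then $Lp+1-p\ge K^\star p$. Letting $p\to1$ yields $L\ge K^\star$. ∎

### A.2 Proof of Theorem 4.2

Since $g^\star-\bar g\ge(1-p)\gamma$, the hypothesis implies $(K-1)p\ge1-p$, that is, $p\ge1/K$.

**Upper bound.** For each atom $x<g^\star$, create a chain with payoffs $x,g^\star$ and the parameters in (9). Write $D=D(q_0)$. Let this chain carry all the mass $\mu(x)$ of the return $x$, and hence mass $\mu(x)/(K-1)$ of the return $g^\star$. The latter masses sum to $(1-p)/(K-1)\le p$. Give the remainder to an action that pays $g^\star$.

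Define $b(a)$ as in A.1. Its average under the target $g^\star$ is

$$g^\star-\frac{D\,(g^\star-\bar g)}{(K-1)p}.$$

Under any other target, the average is at most $g^\star-D\gamma$, which is no larger by hypothesis. Now let $n\to\infty$ and use (9).

**Lower bound.** Define

$$\phi(u)=\begin{cases}(1-u)^{-(K-1)},&0\le u\le1/K,\\ K^\star u,&1/K\le u\le1.\end{cases}$$

At $1/K$, both pieces have value $K^\star/K$ and derivative $K^\star$. Thus $\phi$ is positive, convex and differentiable.

Take any instance with return law $\mu$. Given the history up to $s_h$, define

$$p_h=P_\beta(g_1=g^\star\mid\text{history}),\qquad\ell_h=\mathbb E_\beta[g^\star-g_1\mid\text{history}]\ge0.$$

Let $p_{h,a}$ and $\ell_{h,a}$ be their values after action $a$.

If $p_h\in\{0,1\}$, use the density $w\equiv1$. Otherwise give density $w_1=\min(K,1/p_h)$ to the RTG that completes the total $g^\star$. Give density $w_0=(1-p_hw_1)/(1-p_h)\in[0,1]$ to every other RTG. This strategy is $K$-covered.

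For $0<p_h\le1/K$ we have $w_1-w_0=(K-1)/(1-p_h)$. For $1/K<p_h<1$ we have $w_1-w_0=1/p_h$. In both cases $w_1-w_0=\phi'(p_h)/\phi(p_h)$. By (1) and convexity,

$$\frac{\pi(a)}{\beta(a)}=1+\frac{\phi'(p_h)}{\phi(p_h)}(p_{h,a}-p_h)\le\frac{\phi(p_{h,a})}{\phi(p_h)}.$$

This also holds when $p_h\in\{0,1\}$, because then $p_{h,a}=p_h$. Consequently,

$$\sum_a\pi(a)\frac{\ell_{h,a}}{\phi(p_{h,a})}\le\frac{\sum_a\beta(a)\ell_{h,a}}{\phi(p_h)}=\frac{\ell_h}{\phi(p_h)}.$$

So $\ell_h/\phi(p_h)$ is a supermartingale under the strategy. At the end of the episode it equals $g^\star-g_1$, since either $\ell_{H+1}=0$ or $\phi(p_{H+1})=\phi(0)=1$. Therefore

$$g^\star-J\le\frac{g^\star-\bar g}{\phi(p)}=\frac{g^\star-\bar g}{K^\star p}.\qquad∎$$

### A.3 Proof of Theorem 5.1

**Part 1.** Let $t=\xi_K(\mu)$ and use rejection sampling. If the reward collected so far is $r$, accept a drawn pair $(a,g)$ with probability $\omega_t(r+g)/K$. Play the first accepted action. The acceptance probability is at least $1/K$, so the budget is respected.

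The agent plays $a$ with probability

$$\beta(a)\,\frac{\mathbb E_\beta[\omega_t(g_1)\mid\text{history},a]}{\mathbb E_\beta[\omega_t(g_1)\mid\text{history}]}.$$

Transitions are deterministic, so these ratios telescope. The agent's trajectory law has density $\omega_t(g_1)/\mu[\omega_t]$ with respect to $P_\beta$. By Lemma B.1, its mean return is $t$.

**Part 2.** Choose an instance with return law $\mu$ in which covered strategies earn at most $\mathsf V_K(\mu)+\varepsilon/2$. Delete the actions that $\beta$ never takes, so that all RTGs lie in $[0,1]$. The best covered value satisfies $U_{H+1}=0$ and

$$U_h(s)=\max_{\zeta\le K\mu_{s,h}}\sum_g\zeta(g)\sum_aP_\beta(a\mid s,h,g)\big[r_h(s,a)+U_{h+1}(s')\big].\tag{10}$$

The maximum is over probability laws. It is unchanged if subprobabilities are allowed, since each can be increased to a probability law bounded by $K\mu_{s,h}$, and all terms are nonnegative.

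We now hide the identities of the actions. Fix integers $m\le C$. At a pair $(s,h)$ with $k$ actions, make three changes:

- Replace each action by $C$ identical copies, which share its behavior probability equally.
- Add $C^2k$ dummy actions, which pay 0 and have behavior probability zero. Set $U=0$ in their absorbing state.
- Name all these actions by a uniform random permutation, independently for each $(s,h)$.

Every naming gives an instance with return law $\mu$.

Condition on the agent's past when it arrives at $(s,h)$. The permutation at this pair is still uniform. Represent draw $i$ by its original action $A_i$, its copy index $c_i$ and its return $G_i$. The copy indices are uniform and independent of the pairs $(A_i,G_i)$. Let $\sigma$ be the number of draws used, and define

$$E=\{\sigma\le m\}\cap\{c_1,\dots,c_m\text{ are distinct}\}.$$

Markov's inequality and a union bound give $\Pr(E^c)\le K/m+m^2/C$. We bound $\mathbb E[r_h+U_{h+1}(s_{h+1})]$ in three cases. The quantity inside the expectation lies in $[0,1]$.

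*The event $E$ fails.* This contributes at most $\Pr(E^c)$.

*The agent plays a name it has not drawn.* Given the drawn actions and their names, the action played is uniform among the undrawn ones. It is a dummy with probability at least $1-1/C$, so this case contributes at most $1/C$.

*The event $E$ holds and the agent plays draw $I\le\sigma$.* When the copy indices are distinct, the first $m$ names form a uniform sequence of distinct names, independent of $(A_i,G_i)_{i\le m}$. Condition on the copy indices, these names, the returns and the agent's random seed. This determines whether the present case occurs, and it determines $I$. Each $A_i$ still has law $P_\beta(\cdot\mid s,h,G_i)$.

The contribution of this case is therefore the objective in (10), with $\zeta(g)$ equal to the probability that the case occurs and $G_I=g$. Since $\{\sigma\ge i\}$ is independent of $G_i$,

$$\zeta(g)\le\sum_{i\ge1}\Pr(\sigma\ge i,\ G_i=g)=\mathbb E[\sigma]\,\mu_{s,h}(g)\le K\mu_{s,h}(g).$$

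So this case contributes at most $U_h(s)$.

Summing over stages, the return averaged over namings is at most

$$U_1(s_1)+H\Big(\frac Km+\frac{m^2+1}C\Big).$$

Choose $m$ and then $C$ to make the second term at most $\varepsilon/2$. Some fixed naming gives at most the average. ∎

### A.4 Proof of Theorem 6.1

**Sufficiency of (4).** Let $V_h$ be the value function of the rule. We prove $V_h(s)\ge T(\mu_{s,h})$ by backward induction, starting from $T(\delta_0)=0$. Write $\mu=\mu_{s,h}$. By (1), the induction hypothesis, translation equivariance and (4),

$$V_h(s)\ge\sum_a\beta(a)\nu_a[w_\mu]\,T(\nu_a)\ge\sum_a\beta(a)\nu_a[w_\mu g]=T(\mu).$$

The expectile rule satisfies (4) by Lemma B.1.

**Necessity of (4).** Let $\nu\ll\mu$, and choose $\lambda\in(0,1)$ with $\lambda\nu\le\mu$. Translate both laws so that their atoms are nonnegative. Payoffs above 1 can be spread over additional stages with forced actions.

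At the initial state, the behavior policy takes an action paying $g$ with probability $\mu(g)-\lambda\nu(g)$. With the remaining probability $\lambda$, it moves without reward to a second state. There it takes an action paying $g$ with probability $\nu(g)$. This instance has return law $\mu$, and the rule earns

$$T(\mu)+\lambda\big(\nu[w_\mu]\,T(\nu)-\nu[w_\mu g]\big).$$

An improving rule must therefore satisfy (4).

**Part 1.** If $\mu$ and $\nu$ have the same support, (4) gives $T(\mu)\le T(\nu)$, and symmetry gives equality. Every support with at least two points carries a law whose mean exceeds the second largest point. If targets are at least the mean, the target for this support must be its maximum.

**Part 2.** Let $x<y$ be atoms of $\mu$, and let $\nu=(1-\varepsilon)\delta_x+\varepsilon\delta_y$. Coverage gives $T(\nu)-x\le K\varepsilon(y-x)$. Subtracting $x\,\nu[w_\mu]$ from both sides of (4) then gives $w_\mu(y)\le K\nu[w_\mu]$. Letting $\varepsilon\to0$, we obtain

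$$w_\mu(y)\le Kw_\mu(x)\qquad(x<y).\tag{11}$$

Let $t=\xi_K(\mu)$, and let $b$ be the smallest value of $w_\mu$ on atoms at most $t$. Then

$$T(\mu)-t=\mu[w_\mu\cdot(g-t)]\le Kb\,\mu[(g-t)_+]-b\,\mu[(t-g)_+]=0.\tag{12}$$

**Part 3.** Monotonicity and (11) give $1/K\le w_\mu\le K$. By affine equivariance, there is one $L\in[1,K]$ such that every uniform two-point law has densities $2/(1+L)$ and $2L/(1+L)$.

Apply (4) with $\nu$ uniform on two atoms $x<y$ of $\mu$. This gives $w_\mu(y)\le Lw_\mu(x)$. The argument in (12) now shows that $T\le\xi_L$.

For the reverse inequality, fix $\nu$ and let $t=\xi_L(\nu)$. Choose $y>t$ such that $\nu$ has no atom in $(t,y]$. Set

$$\mu_\varepsilon=\tfrac{1-\varepsilon}2(\delta_t+\delta_y)+\varepsilon\nu,\qquad w_\varepsilon=w_{\mu_\varepsilon}.$$

The densities are bounded, $\mu_\varepsilon[w_\varepsilon]=1$, and $T(\mu_\varepsilon)\to t+(y-t)L/(1+L)$ by continuity. Hence $w_\varepsilon(t)\to2/(1+L)$ and $w_\varepsilon(y)\to2L/(1+L)$. By (4) and monotonicity,

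$$\nu[w_\varepsilon]\,(T(\nu)-t)\ge w_\varepsilon(y)\,\nu[(g-t)_+]-w_\varepsilon(t)\,\nu[(t-g)_+]\longrightarrow0.$$

Since $\nu[w_\varepsilon]\ge1/K$, we get $T(\nu)\ge t$. Thus $T=\xi_L$.

Finally, equality holds in (12) with $L$ in place of $K$. This forces $w_\mu=b$ below $\xi_L(\mu)$ and $w_\mu=Lb$ above it. ∎

### A.5 Proof of Theorem 7.1

Fix $(s,h)$, and abbreviate $\mu=\mu_{s,h}$, $v=\xi_K(\mu)$ and $f=\hat f(s,h)$. The functions $\omega_f$ and $\omega_v$ differ only between $f$ and $v$. Since $\mu[\omega_v\cdot(g-v)]=0$,

$$\mu[\omega_f\cdot(g-v)]\ge-(K-1)|f-v|.$$

Also $\mu[\omega_f]\ge1$. So the right side of (5), with $\omega=\omega_f$, is at least $v-(K-1)|f-v|$. Sum over stages under $\pi_{\hat f}$, and apply Cauchy–Schwarz and the mismatch bound. This gives

$$J(\pi_{\hat f})\ge\mathbb E_{s\sim\rho}\,\xi_K(\mu_{s,1})-(K-1)H\sqrt{c\,\mathrm{Err}}.$$

Next,

$$\mathcal L(\hat\pi)-\mathcal L(\pi_{\hat f})=\frac1H\sum_h\mathbb E_{s\sim d_h^\beta}\Big[\mu_{s,h}[\omega_{\hat f(s,h)}]\ \mathrm{KL}\big(\pi_{\hat f}(\cdot\mid s,h)\,\big\|\,\hat\pi(\cdot\mid s,h)\big)\Big].$$

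The weights are at least 1. By the chain rule, the KL divergence from the trajectory law of $\pi_{\hat f}$ to that of $\hat\pi$ is at most $cH\Delta$. Returns lie in $[0,H]$, so Pinsker's inequality gives $|J(\pi_{\hat f})-J(\hat\pi)|\le H\sqrt{cH\Delta/2}$. ∎

### A.6 Proof of Theorem 7.2

**The instance.** Let $p=3/K$. The main states at stage $h$ are the depths $x\in\{0,\dots,h-1\}$. There are two actions.

- *Climb* has behavior probability $p$, gives reward $4^{-x}$, and leads to depth $\max(x-1,0)$.
- *Slip* gives no reward and leads to depth $x+1$.

With probability $1/2$, the episode starts at depth 0. The remaining probability is spread uniformly over corridors with forced actions and no reward, one ending at each pair $(x,h)$ with $0\le x<h\le H$. There are at most $H^2$ corridors, which proves the occupancy bound.

**The behavior return is small.** Let $X_h=\exp(\sum_{i<h}r_i+4^{-x_h})$ and $u=4^{-x_h}\le1$. A climb multiplies $X_h$ by $\exp(\min(4u,1))\le1+8u$. A slip multiplies it by $\exp(-3u/4)\le1-u/2$.

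Since $p\le1/17$, the mean multiplier is at most 1. So $X_h$ is a supermartingale under $\beta$ from the moment the main states are entered. It is at most $e$ at that moment, and hence $\mathbb E_\beta\exp(g_1)\le e$.

**Locating the expectile.** Backward induction gives $\mathbb E_\beta[g_h\mid x_h=x]\le2p\,4^{-x}$, because $p+8p^2+p/2\le2p$.

Fix $(x,h)$ and let $Z=4^xg_h$. Let $Y$ be the part of $Z$ collected strictly after the first climb, with $Y=0$ if there is none. The first climb follows exactly $j$ slips with probability at most $p$. It then contributes $4^{-j}$ to $Z$ and ends at depth at least $x+j-1$. Therefore

$$\mathbb EY\le\sum_{j\ge0}p\cdot2p\,4^{1-j}\le11p^2.$$

The expectile $t$ of $Z$ is the zero of the decreasing function

$$F(z)=\mathbb EZ-z+(K-1)\,\mathbb E(Z-z)_+.$$

An immediate climb gives $Z\ge1$, so $F(1/2)\ge-1/2+(K-1)p/2>0$. Since $(Z-1)_+\le Y$, we also have $F(1)\le2p-1+11Kp^2<0$. Thus $1/2<t<1$.

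**The rule climbs.** An immediate climb always gives $Z>t$, so its unnormalized weight is $Kp=3$. After an immediate slip, $Z>t$ requires $Y>1/4$. By Markov's inequality, this joint event has probability at most $44p^2$. The unnormalized weight of slipping is therefore at most

$$1+44Kp^2=1+396/K\le3/2.$$

So the rule climbs with probability at least $2/3$ at every main state and stage.

Starting from depth 0, the number of climbs made at depth 0 is at least the number of climbs minus the number of slips. Each such climb earns 1, so the expected return from this start is at least $H/3$. This start has probability at least $1/2$, which gives $J\ge H/6$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1** (see [10, 11]). *The expectile $\xi_L(\mu)$ is continuous and nondecreasing in $L$, and it commutes with increasing affine maps. For every function $\omega$ with values in $[1,K]$,*

$$\mu[\omega g]\le\mu[\omega]\,\xi_K(\mu),$$

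*with equality for $\omega=\omega_{\xi_K(\mu)}$.*

*Proof.* The left side of (2) minus the right side is jointly continuous, strictly decreasing in $t$, and nondecreasing in $L$. Equation (2) is preserved by increasing affine maps. This proves the first claims.

For $t=\xi_K(\mu)$, we have the pointwise bound $\omega(g)(g-t)\le K(g-t)_+-(t-g)_+$, with equality for $\omega=\omega_t$. The right side has mean zero. ∎

**Lemma B.2.** *Let $P,O,D$ be as in A.1. Suppose $q_0\in(0,1/K)$ and $P(q_0)\le1/K$, and put $\Lambda=1/(O(q_0)D(q_0))$. Then $\Lambda\ge K$. For every $\tau\in(0,1)$, there is $q\in(0,q_0]$ with*

$$D(q)\ge1-\tau\qquad\text{and}\qquad O(q)D(q)\ge\tau/\Lambda.$$

*Proof.* Write $O(q)D(q)=P(q)B(q)$, where $B(q)=\big((1-Kq)/(1-q)\big)^n$. The function $B$ is decreasing and at most 1, so $\Lambda\ge K$.

If $D(q_0)\ge1-\tau$, take $q=q_0$. Otherwise choose $q\in(0,q_0)$ with $D(q)=1-\tau$. The function $P$ is concave on $[0,1]$ and $P(0)=0$, so $\tau=P(Kq)\le KP(q)$. Hence

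$$O(q)D(q)\ge\frac\tau K\,B(q_0)\ge\tau P(q_0)B(q_0)=\frac\tau\Lambda.\qquad∎$$
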